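\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Characterizing Randomized Mechanisms for Strategyproof Facility Location: Quadratic Costs in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner uses a lottery to place one facility in $\R^d$, on the basis of locations reported by $n$ agents, and wants truthful reporting to minimize each agent's expected cost. Feigenbaum, Sethuraman and Ye asked whether such {\em strategyproof} mechanisms can be characterized, and what happens when an agent's cost is not equal to her distance from the facility. We answer both questions when the cost is the {\em squared} Euclidean distance. Our characterizations concern measurable, unanimous mechanisms, for any $n$ and $d$.

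We first determine which rules can be the mean of a strategyproof mechanism, and show that the mean determines the variance. Our main result is that a strategyproof mechanism that does not depend on the choice of Euclidean coordinates gives every agent the same expected cost as one of the following form: draw orthonormal axes uniformly at random, and apply a randomly drawn generalized median on each axis. This can fail under shift invariance alone. We also describe explicitly all strategyproof mechanisms on the line, and all anonymous ones in higher dimensions.

Consequently, for the $L_p$ norm of the agents' expected quadratic costs, a lottery over randomly rotated order statistics has the best approximation ratio among all strategyproof mechanisms. In the worst case over $n$, this ratio is $2$ for $1\le p\le2$ and $\min\{d+1,4\}$ for $p=\infty$.
\end{abstract}

\section{Introduction}
A planner must choose a site in $\R^d$ for a facility that will serve $n$ agents. Each agent wants the facility near her own location, which the planner cannot observe. The planner collects reports and cannot charge or pay anyone. Her mechanism is {\em strategyproof} if no agent ever gains by lying. On the line, a theorem of Moulin~\cite{moulin} tells her what her deterministic options are: they are essentially the generalized medians. We seek a comparable list for a planner who may use lotteries, and whose agents compare expected costs.

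We study agents whose cost is the squared distance to the facility, a standard assumption in spatial voting. To see what lotteries can do, take two agents at $x_1$ and $x_2$ on the line. Choosing the midpoint rewards exaggeration. But any lottery with mean $(x_1+x_2)/2$ and variance $(x_1-x_2)^2/4$ is strategyproof, because the agents value it exactly as they value a coin toss between the two reports. The variance acts as a payment. It is an unusual payment, since all agents must pay the {\em same} amount, and this constraint is the source of our characterizations.

Procaccia and Tennenholtz~\cite{pt} proposed judging strategyproof mechanisms by their approximation ratios. For costs equal to distances on the line, they showed that randomization helps to minimize the maximum cost, and Feldman and Wilf~\cite{fw} showed the same for the sum of squares. Feigenbaum, Sethuraman and Ye~\cite{fsy} treated all $L_p$ norms. They found the best deterministic ratio, $2^{1-1/p}$, while their randomized lower bounds concern either two agents or a restricted family of mechanisms. They closed by asking for a characterization of randomized strategyproof mechanisms, and for a study of more general individual costs. Other individual costs have been studied by Fotakis and Tzamos~\cite{ft} (concave costs) and by Huang et al.~\cite{huang} (power losses in regression). In higher dimensions, several recent improvements come from rotating the axes at random. Barak~\cite{barak} and Chan, Lin and Wang~\cite{clw} then take the coordinate-wise median, and Barak and Talgam-Cohen~\cite{bt} take a corner of the bounding box.

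The earlier characterizations known to us either exclude lotteries or demand stronger incentives. Deterministic mechanisms in Euclidean space are treated by Border and Jordan~\cite{bj}, Kim and Roush~\cite{kr} and Jia~\cite{jia}. Ehlers, Peters and Storcken~\cite{eps} on the line, and Dutta, Peters and Sen~\cite{dps} in higher dimensions, allow lotteries but require truthfulness for a rich class of utility functions at once. Tang, Yu and Zhao~\cite{tyz} require group strategyproofness. For expected-utility agents and finitely many alternatives, Barber\`a, Bogomolnaia and van der Stel~\cite{bbs} construct strategyproof rules by integrating binary votes, and show that the twice continuously differentiable ones are combinations of one-agent rules. The use of variance as a payment comes from work on delegation to a single agent~\cite{ghps,km}.

We require truthfulness for one cost function and one agent at a time, and we do not assume continuity. The model is in Section 2; throughout, mechanisms are measurable, and the characterizations assume unanimity. In Section 3 we show that strategyproofness amounts to simple conditions on the matrix of each agent's marginal influence on the mean, and we solve these conditions on the line. Section 4 contains the main result: up to expected costs, the strategyproof mechanisms that are invariant under isometries are exactly the randomly rotated, coordinate-wise generalized medians. So for quadratic costs, the method of~\cite{barak,bt,clw} accounts for every invariant mechanism. In Section 5 we replace invariance by anonymity, and show that the mean is a limit of signed combinations of votes across hyperplanes. In Section 6 we find optimal approximation ratios, with lower bounds that need no symmetry assumption. Section 7 lists what remains open, including the characterization for costs equal to distances.

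\section{Model}
The set of agents is $N=\{1,\ldots,n\}$, with $n\ge2$. A profile $\x=(x_1,\ldots,x_n)$ of points of $\R^d$ is viewed as an $n\times d$ matrix. Thus $\x\theta=(\theta\cdot x_1,\ldots,\theta\cdot x_n)$ for $\theta\in\R^d$, and $s\theta^T$ is the collinear profile $(s_1\theta,\ldots,s_n\theta)$ for $s\in\R^n$. We write $\bar z$ for the profile $(z,\ldots,z)$, $s_{[k]}$ for the $k$th largest entry of $s$, $|\cdot|$ for the Euclidean norm, and $\Sp$ for the unit sphere.

A {\em mechanism} $f$ assigns to each profile a lottery over $\R^d$ with finite second moment. For $Y\sim f(\x)$ put
$$\mu(\x)=\E Y,\qquad V(\x)=\E|Y-\mu(\x)|^2,\qquad \tau(\x)=\tfrac12\E|Y|^2 .$$
We assume that $\mu$ and $V$ are Borel measurable. An agent located at $z$ has cost
\begin{equation}\label{cost}
C(z,\x)=\E|z-Y|^2=|z-\mu(\x)|^2+V(\x)=|z|^2-2z\cdot\mu(\x)+2\tau(\x).
\end{equation}

\begin{definition}\label{sp}
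A mechanism is strategyproof if $C(x_i,\x)\le C(x_i,(x_i',\x_{-i}))$ for every profile $\x$, agent $i$ and report $x_i'$.
\end{definition}

Two mechanisms are {\em equivalent} if they have the same function $C$, that is, the same mean and variance at every profile. No agent can tell equivalent mechanisms apart, so characterizations are necessarily up to equivalence. A mechanism is {\em unanimous} if it chooses $z$ with certainty at $\bar z$. It is {\em anonymous} if $C$ is unchanged when the reports are permuted. It is {\em invariant} if $C(\gamma z,(\gamma x_1,\ldots,\gamma x_n))=C(z,\x)$ for every isometry $\gamma$ of $\R^d$, reflections included, and {\em shift invariant} if this holds for translations.

The word ``distribution'' is reserved for generalized functions, and derivatives are taken in that sense. We write $\partial_{ia}$ for the derivative in the $a$th coordinate of $x_i$, and $\nabla_i$ for the gradient in $x_i$. The {\em influence matrix} $W_i$ of agent $i$ is the Jacobian of $\mu$ with respect to $x_i$. The symbol $\preceq$ denotes the positive semidefinite order.

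\section{Strategyproof Mechanisms}

\subsection{The General Characterization}
Our characterization rests on two linear equations:
\begin{align}
\partial_{ia}\mu_b&=\partial_{ib}\mu_a &&\text{for all } i,a,b, \label{E1}\\
\big((x_j-x_i)\cdot\nabla_j\big)W_i&=0 &&\text{for all } j\ne i. \label{E2}
\end{align}
The first says that $W_i$ is symmetric. For the second, use the coordinates $z=x_i$ and $y_j=x_j-x_i$, $j\neq i$. Then (\ref{E2}) is Euler's equation, and it holds exactly when $W_i$ is unchanged by each dilation $y_j\mapsto\lambda y_j$, $\lambda>0$. In words, {\em an agent's influence depends on her own location and on the directions in which the others lie, but not on how far away they are}. This is a relative of the ``uncompromising'' property of~\cite{bj}.

We need two lemmas, which together will supply continuity.

\begin{lemma}\label{l:bound}
A strategyproof mechanism satisfies $C(z,\bar z)\le C(z,\x)$ for all $z$ and $\x$. If it is also unanimous, then $\sqrt{C(z,\x)}\le2\sum_i|x_i-z|$.
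\end{lemma}
\begin{proof}
Let $\x^k=(x_1,\ldots,x_k,z,\ldots,z)$. Strategyproofness for agent $k$ located at $z$ gives $C(z,\x^{k-1})\le C(z,\x^k)$, which proves the first claim. The function $D=\sqrt C$ is $1$-Lipschitz in its first argument. Hence
$$D(z,\x^k)\le|x_k-z|+D(x_k,\x^k)\le|x_k-z|+D(x_k,\x^{k-1})\le2|x_k-z|+D(z,\x^{k-1}),$$
and the second claim follows from $D(z,\x^0)=0$.
\end{proof}

\begin{lemma}\label{l:lip}
Let $\mu$ be measurable and locally bounded, with $\mu(\x)\to z$ whenever $\x\to\bar z$. Suppose that (\ref{E1}) and (\ref{E2}) hold and that $W_i\succeq0$ for all $i$. Then $W_i\preceq I$ for all $i$, and $\mu$ agrees almost everywhere with a Lipschitz map.
\end{lemma}
\begin{proof}
Fix $i$ and use the coordinates $(z,y)$ above. In these coordinates the Jacobian of $\mu$ with respect to $z$ is $\sum_jW_j$. Take $e\in\Sp$ and a test function $\varphi\ge0$, and let $\varphi_\lambda(z,y)=\lambda^{-d(n-1)}\varphi(z,y/\lambda)$. Dilation invariance and positivity give
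$$\langle e^TW_ie,\varphi\rangle=\langle e^TW_ie,\varphi_\lambda\rangle\le\sum_j\langle e^TW_je,\varphi_\lambda\rangle=-\int\big(e\cdot\mu(z,\lambda y)\big)\big(e\cdot\nabla_z\varphi(z,y)\big)\,dz\,dy .$$
As $\lambda\to0$, the right side tends to $-\int(e\cdot z)(e\cdot\nabla_z\varphi)=\int\varphi$ by dominated convergence. So $e^TW_ie$ is a function with values in $[0,1]$. Since $W_i$ is symmetric, all first derivatives of $\mu$ are bounded.
\end{proof}

\begin{thm}\label{t:gen}
A map $\mu$ is the mean of a unanimous strategyproof mechanism if and only if
\begin{enumerate}
\item[(i)] $\mu$ is Lipschitz and $\mu(\bar z)=z$ for all $z$;
\item[(ii)] each $W_i$ is symmetric and positive semidefinite almost everywhere; and
\item[(iii)] equation (\ref{E2}) holds.
\end{enumerate}
In that case $W_i\preceq I$, and the variance is the unique continuous solution of
\begin{equation}\label{var}
\nabla_iV=2W_i(x_i-\mu)\quad(i\in N),\qquad V(\bar 0)=0.
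\end{equation}
In particular, unanimous strategyproof mechanisms with the same mean are equivalent.
\end{thm}
\begin{proof}
We begin with a computation used in both directions. Let $G_{ia}=x_i\cdot\partial_{ia}\mu$, and assume (\ref{E1}). Then $\partial_{ib}G_{ia}=\partial_{ia}G_{ib}$, and for $j\ne i$,
$$\partial_{jb}G_{ia}-\partial_{ia}G_{jb}=\sum_c(x_i-x_j)_c\,\partial_{ia}\partial_{jb}\mu_c=\big((x_i-x_j)\cdot\nabla_j\big)\partial_{ia}\mu_b .$$
So, given (\ref{E1}), the field $G$ is a gradient on $\R^{n\times d}$ if and only if (\ref{E2}) holds. Next let $U_i=x_i\cdot\mu-\tau$. By (\ref{cost}), Definition~\ref{sp} says that
$$U_i(z,\x_{-i})\ge U_i(\x)+(z-x_i)\cdot\mu(\x)\quad\text{for all } z,\x .$$
That is, $U_i$ is convex in $x_i$ with subgradient $\mu$, as in the theory of mechanisms with money~\cite{rochet}.

{\em Necessity.} By Lemma~\ref{l:bound}, $\mu$ and $\tau$ are locally bounded, and $\mu(\x)\to z$ as $\x\to\bar z$. Convexity and Fubini's theorem give $\nabla_iU_i=\mu$, so $W_i=\nabla_i^2U_i$ is symmetric and positive semidefinite. Differentiating $\tau=x_i\cdot\mu-U_i$ gives $\partial_{ia}\tau=G_{ia}$. The same $\tau$ serves all agents, so $G$ is a gradient and (\ref{E2}) holds. By Lemma~\ref{l:lip}, $(\mu,\tau)$ agrees almost everywhere with a pair $(\mu^*,\tau^*)$, where $\mu^*$ is Lipschitz and $\tau^*$ is locally Lipschitz.

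To remove the exceptional set, we show by induction on $k$ that the pairs agree for {\em every} $(x_1,\ldots,x_k)$ and almost every $(x_{k+1},\ldots,x_n)$. Suppose this holds for $k-1$, and fix $x_1,\ldots,x_{k-1}$. For almost every $(x_{k+1},\ldots,x_n)$, the pairs agree for almost every $x_k$. The convex function $x_k\mapsto U_k$ then has the continuous weak gradient $\mu^*$. It is therefore continuously differentiable, and its subgradient $\mu$ equals $\mu^*$ for every $x_k$. Hence $\tau=x_k\cdot\mu-U_k$ is continuous in $x_k$, and equals $\tau^*$ for every $x_k$. This completes the induction, and $k=n$ gives (i). Equation (\ref{var}) follows from $V=2\tau-|\mu|^2$.

{\em Sufficiency.} The field $G$ is a locally bounded gradient, so there is a locally Lipschitz $\tau$ with $\partial_{ia}\tau=G_{ia}$ and $\tau(\bar0)=0$. Then $\nabla_iU_i=\mu$, with both $U_i$ and $\mu$ continuous, and $\nabla_i^2U_i\succeq0$. So $U_i$ is convex in $x_i$ with gradient $\mu$. Define $V=2\tau-|\mu|^2$, and define $C$ by (\ref{cost}). The inequalities of Definition~\ref{sp} hold, and they are all that the first claim of Lemma~\ref{l:bound} uses. Thus
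$$V(\bar z)\le|z-\mu(\x)|^2+V(\x)\quad\text{for all } z,\x.$$
Taking $\x=\bar y$ shows that $|V(\bar z)-V(\bar y)|\le|z-y|^2$. So $V(\bar z)$ is constant, and equal to $0$. Taking $z=\mu(\x)$ now shows that $V(\x)\ge0$. Any choice of lotteries with mean $\mu$ and variance $V$ is therefore a unanimous strategyproof mechanism.
\end{proof}

\subsection{Mechanisms on the Line}
A {\em capacity} is a function $v$ on the subsets of $N$ that is nondecreasing under inclusion, with $v(\emptyset)=0$ and $v(N)=1$. A (unanimous) {\em generalized median} is a rule
$$g(s)=\max_{\emptyset\ne S\subseteq N}\min\Big\{b_S,\ \min_{i\in S}s_i\Big\},\qquad b_S\in[-\infty,\infty],\quad b_N=\infty .$$
These rules are strategyproof~\cite{moulin}. Let $N_t(s)=\{i:s_i>t\}$.

We will twice use the following fact. For a real variable $y$, a distribution $u$ with $y\,\partial_yu=0$ has the form $u_-\one_{y<0}+u_+\one_{y>0}$, where $u_\pm$ are distributions in the remaining variables. By iteration, if a distribution $m$ in $s\in\R^n$ satisfies $(s_j-s_i)\partial_j\partial_im=0$ for all $j\ne i$, then
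\begin{equation}\label{orth}
\partial_im=\sum_{S\subseteq N\setminus\{i\}}\omega_{i,S}(s_i)\,\one[N_{s_i}(s)=S]
\end{equation}
for unique distributions $\omega_{i,S}$. If $m$ depends on further variables, so do the $\omega_{i,S}$.

\begin{thm}\label{t:line}
Let $d=1$. The means of unanimous strategyproof mechanisms are exactly the maps
\begin{equation}\label{line}
\mu(\x)=\int_{\R}\big(v_t(N_t(\x))-\one_{t<0}\big)\,dt,
\end{equation}
where $(v_t)_{t\in\R}$ is a measurable family of capacities. The mean determines $v_t$ for almost every $t$. A strategyproof mechanism that always places the facility between the smallest and largest reports is equivalent to a lottery over generalized medians.
\end{thm}
\begin{proof}
The map (\ref{line}) has $W_i=v_{x_i}(S\cup\{i\})-v_{x_i}(S)$ with $S=N_{x_i}(\x)$, and so meets the conditions of Theorem~\ref{t:gen}.

Conversely, if $\mu$ meets them, then (\ref{orth}) holds for $\mu$ with functions $\omega_{i,S}$ taking values in $[0,1]$. Order the agents as $i_1,\ldots,i_n$, and let $S_k=\{i_1,\ldots,i_k\}$. On the convex cone $x_{i_1}\ge\cdots\ge x_{i_n}$ we get
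$$\mu(\x)=\sum_k\int_0^{x_{i_k}}\omega_{i_k,S_{k-1}}(t)\,dt .$$
Put $v_t(S_k)=\sum_{l\le k}\omega_{i_l,S_{l-1}}(t)$. This is the derivative in $t$ of the mean when $S_k$ reports $t$ and everyone else reports a fixed smaller number. So for almost every $t$ it is determined by $\mu$ and $S_k$, whatever the order. It is nondecreasing under inclusion, and $v_t(N)=1$ by unanimity. The last display is now (\ref{line}).

For the final claim, $\partial_i\tau=x_iW_i$ gives $\tau(\x)=\int t\,(v_t(N_t(\x))-\one_{t<0})\,dt$. Let $S$ report $b$ and the others report $a<b$. Since $Y\in[a,b]$,
$$0\le\E(Y-a)(b-Y)=(a+b)\mu-2\tau-ab=\int_a^b(a+b-2t)\,v_t(S)\,dt .$$
The inequality persists for any mollification $u$ of $t\mapsto v_t(S)$. On $[c-h,c+h]$ the integral for $u$ is $-\frac43u'(c)h^3+o(h^3)$, so $u'\le0$. We may therefore take every $v_t(S)$ to be nonincreasing and right-continuous in $t$. Draw $\zeta$ uniformly from $(0,1)$ and set $b_S=\sup\{t:v_t(S)>\zeta\}$. The resulting generalized median exceeds $t$ exactly when $v_t(N_t(\x))>\zeta$. Its mean is thus (\ref{line}), and Theorem~\ref{t:gen} gives the equivalence.
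\end{proof}

\section{Randomly Rotated Mechanisms}

\subsection{The Invariant Mechanisms}
For a capacity $v$ and $\zeta\in(0,1)$, consider the generalized median
$$g_\zeta(s)=\max_{S:\,v(S)>\zeta}\ \min_{i\in S}s_i .$$
Its average over $\zeta$ is the Choquet integral $L_v(s)=\int(v(N_t(s))-\one_{t<0})\,dt$. We call $v$ {\em self-dual} if $v(S)+v(N\setminus S)=1$ for all $S$, which holds exactly when $L_v(-s)=-L_v(s)$ for all $s$.

\begin{definition}
The randomly rotated mechanism $f^v$ draws a uniformly random orthonormal basis $\theta_1,\ldots,\theta_d$ and an independent uniform $\zeta\in(0,1)$. It places the facility at $\sum_ag_\zeta(\x\theta_a)\,\theta_a$.
\end{definition}

This mechanism is unanimous and invariant. It is strategyproof even after the random choices are revealed, since a squared distance is a sum over the axes. Its mean is $d\,\E[\theta L_v(\x\theta)]$, with $\theta$ uniform on $\Sp$.

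To show that there are no other invariant mechanisms, we recover the mean at an arbitrary profile from the means at collinear profiles. Equation (\ref{E1}) implies the ultrahyperbolic equations studied by John~\cite{john}, and the next lemma is in the spirit of \'Asgeirsson's mean value theorem~\cite{asg} for them.

\begin{lemma}\label{l:mean}
Let $\mu$ be Lipschitz and satisfy (\ref{E1}). Let $R$ be a uniformly random orthogonal matrix, let $e$ and $\eta$ be uniform on $\Sp$, and let $r$ have the law of one coordinate of $e$, all four being independent. Then for every profile $\x$,
\begin{equation}\label{mv}
\E\big[r\,R^T\mu(r\,\x R^T)\big]=\E\big[\big(e\cdot\mu(\x\eta e^T)\big)\,\eta\big].
\end{equation}
\end{lemma}
\begin{proof}
Call $\x\mapsto m(\x\theta)\,\theta$ a {\em plane wave} if $\theta\in\Sp$ and $m:\R^n\to\R$ is continuous. For a plane wave the two sides of (\ref{mv}) are
$$\E\big[r\,m(r\,\x R^T\theta)\,R^T\theta\big]\qquad\text{and}\qquad\E\big[(e\cdot\theta)\,m((e\cdot\theta)\,\x\eta)\,\eta\big].$$
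They are equal, because $(r,R^T\theta)$ and $(e\cdot\theta,\eta)$ have the same law. Both sides of (\ref{mv}) are linear in $\mu$ and involve only a bounded set of profiles. So it suffices to approximate $\mu$, uniformly on bounded sets, by finite sums of plane waves.

Convolution with a narrow Gaussian on $\R^{n\times d}$ preserves (\ref{E1}), changes $\mu$ by a uniformly small amount, and produces an entire function. We may thus assume that the Taylor series of $\mu$ at $\bar0$ converges uniformly on bounded sets. Its term of degree $k$ is a linear combination, over sequences of agents $i_1,\ldots,i_k$, of the maps whose $c$th coordinate is
$$\sum_{a_1,\ldots,a_k}T_{ca_1\cdots a_k}\,x_{i_1a_1}\cdots x_{i_ka_k},\qquad T_{ca_1\cdots a_k}=\partial_{i_1a_1}\cdots\partial_{i_ka_k}\mu_c(\bar0).$$
By (\ref{E1}), $T$ is unchanged when $c$ is exchanged with any $a_l$. These exchanges generate all permutations, so $T$ is a symmetric tensor, and hence a linear combination of tensors $\theta^{\otimes(k+1)}$. Each of those gives the plane wave $(\theta\cdot x_{i_1})\cdots(\theta\cdot x_{i_k})\,\theta$.
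\end{proof}

We can now prove the main theorem.

\begin{thm}\label{t:main}
For any $n$ and $d$, a mechanism is unanimous, invariant and strategyproof if and only if it is equivalent to $f^v$ for a self-dual capacity $v$. This capacity is unique.
\end{thm}
\begin{proof}
We have seen that $f^v$ has the three properties. Let $f$ be any mechanism that has them. Its mean $\mu$ commutes with all isometries.

First, $\mu$ is homogeneous. In the coordinates $(z,y)$, the matrix $W_i$ is independent of $z$ by shift invariance, and is unchanged by dilations of $y$ by Theorem~\ref{t:gen}. So $W_i(\lambda\x)=W_i(\x)$ almost everywhere for each $\lambda>0$. The Lipschitz maps $\mu(\lambda\x)/\lambda$ and $\mu(\x)$ have the same derivatives and vanish at $\bar0$, so they coincide. Since $\mu(-\x)=-\mu(\x)$, we have $\mu(\lambda\x)=\lambda\mu(\x)$ for all real $\lambda$.

Next consider a collinear profile $se^T$, with $e\in\Sp$. It is fixed by the isometry that fixes $e$ and negates $e^\perp$. Hence $\mu(se^T)=m(s)\,e$, where $m$ does not depend on $e$. A mechanism on the line with mean $m(s)$ and variance $V(se^T)$ is unanimous and strategyproof, so Theorem~\ref{t:line} applies to it. Shift invariance makes its capacities $v_t$ almost everywhere equal to one capacity $v$. Thus $m=L_v$, and $v$ is self-dual because $m$ is odd.

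Now apply Lemma~\ref{l:mean}. The left side of (\ref{mv}) is $\E[r^2]\,\mu(\x)=\mu(\x)/d$, and the right side is $\E[L_v(\x\eta)\,\eta]$. So $f$ and $f^v$ have the same mean, and they are equivalent by Theorem~\ref{t:gen}.

Finally, for self-dual $v$ the mean of $f^v$ at $se^T$ is $d\,\E[(\theta\cdot e)\theta]\,L_v(s)=L_v(s)\,e$. Taking $s$ to be the indicator vector of $S$ recovers $v(S)$.
\end{proof}

Let $f_k$ be the mechanism that draws a uniformly random orthonormal basis and takes the $k$th largest report on each axis. Negating the basis shows that $f_k=f_{n+1-k}$. For a probability vector $w$ on $\{1,\ldots,\lceil n/2\rceil\}$, let $f_w$ run $f_k$ with probability $w_k$. If the mechanism in Theorem~\ref{t:main} is anonymous, uniqueness forces $v(S)$ to depend only on $|S|$, and then each $g_\zeta$ is an order statistic. So {\em the anonymous, invariant, unanimous strategyproof mechanisms are exactly those equivalent to some $f_w$}. The two ends of this family are the rotated corner $f_1$ of~\cite{bt} and the rotated median $f_{\lceil n/2\rceil}$ of~\cite{barak,clw}.

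\subsection{Shift Invariance Is Not Enough}
By Theorem~\ref{t:main}, an invariant planner could as well draw a deterministic strategyproof mechanism at random before seeing the reports. This conclusion needs the rotations.

\paragraph{Example.} Let $d=2$ and $n=3$, and let $\theta_1,\theta_2,\theta_3$ be unit vectors at angles of $120^\circ$. Since $\sum_l\theta_l\theta_l^T=\frac32I$, Theorem~\ref{t:gen} shows that
$$\mu(\x)=\tfrac23\sum_l(\x\theta_l)_{[2]}\,\theta_l$$
is the mean of a unanimous strategyproof mechanism, which is anonymous and shift invariant. Near the profile in which $x_l$ is $\theta_l$ turned by $90^\circ$, agent $l$ is the median in direction $\theta_l$. There $W_l=\frac23\theta_l\theta_l^T$.

Suppose this mechanism were equivalent to a (jointly measurable) lottery over deterministic strategyproof mechanisms $g$. Almost surely $g(\bar z)=z$ for all rational $z$, and then for all $z$ by Lemma~\ref{l:bound}. So Theorem~\ref{t:gen} applies to $g$. Its influence matrices lie between $0$ and $I$ and average to $W_l$. Almost everywhere in our neighborhood they must therefore be $c_l\theta_l\theta_l^T$, with $0\le c_l\le1$ and $\E c_l=\frac23$. Since $g$ has zero variance, (\ref{var}) gives $\theta_l\cdot(x_l-g)=0$ almost everywhere on $\{c_l>0\}$. The gradient of a Lipschitz function vanishes almost everywhere on its zero set. Differentiating in $x_j$, $j\neq l$, gives $c_j(\theta_j\cdot\theta_l)=0$ there. So at most one $c_l$ is positive and $c_1+c_2+c_3\le1$, although this sum has expectation $2$.

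\section{Anonymous Mechanisms}
We now drop invariance. A {\em directional vote} is a map
$$\x\mapsto\phi\big((\x\theta)_{[k]}\big)\,\theta,$$
with $\theta\in\Sp$, $k\in N$ and $\phi:\R\to\R$ smooth. Such a map holds a vote across each hyperplane $\theta\cdot z=t$, and moves the facility by $\phi'(t)\,\theta\,dt$ if at least $k$ agents lie beyond it. The weight $\phi'(t)$ may have either sign.

Our tool is an exact form of the plane wave decomposition. Let $d\ge2$. For a function $m(\theta,s)$ on $\Sp\times\R^n$, put $Bm(\x)=\int_\Sp m(\theta,\x\theta)\,d\theta$. Write $\hat m(\theta,\sigma)$ for the Fourier transform in $s$, and normalize Fourier transforms so that the inversion formula has no constant. Then $\widehat{Bm}$ is the image of $\hat m$ under $q(\theta,\sigma)=\sigma\theta^T$. We use the resulting formula $\langle\widehat{Bm},\varphi\rangle=\langle\hat m,\varphi\circ q\rangle$ to define $Bm$ for every tempered distribution $m$. It gives
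\begin{equation}\label{rules}
\partial_{ia}Bm=B(\theta_a\partial_im),\qquad\sum_ax_{ia}B(\theta_am)=B(s_im).
\end{equation}
The words even and odd refer to negating both arguments.

\begin{lemma}\label{l:radon}
(a) If $m$ is even and $Bm$ is a polynomial, then $m$ is a polynomial in $s$ whose coefficients are distributions on $\Sp$. (b) If $\mu$ is Lipschitz and satisfies (\ref{E1}), then $\mu-B(\theta m)$ is a polynomial for some odd tempered distribution $m$.
\end{lemma}
\begin{proof}
For an $n\times d$ matrix $\xi$, let $\pm\theta(\xi)$ be the top unit eigenvector of $\xi^T\xi$, when the top eigenvalue is simple. Choose a smooth function $\chi$ on the nonzero matrices that is homogeneous of degree $0$, equals $1$ on those of rank one, and is supported where that eigenvalue is simple. For an even test function $\psi(\theta,\sigma)$ supported in $\sigma\ne0$, define
$$(H\psi)(\xi)=\chi(\xi)\,\psi\big(\theta(\xi),\xi\theta(\xi)\big).$$
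This is a test function supported away from $0$, and $(H\psi)\circ q=\psi$. Differentiating $\chi$ and $\theta(\xi)$ produces negative powers of $|\xi|$. These are absorbed by Taylor's theorem, since $\psi$ vanishes to all orders at $\sigma=0$. So $H$ is continuous for the Schwartz topologies.

(a) Since $\widehat{Bm}$ is supported at $0$, we have $\langle\hat m,\psi\rangle=\langle\widehat{Bm},H\psi\rangle=0$ for every such $\psi$. The even distribution $\hat m$ is thus supported on $\sigma=0$, which is the claim.

(b) For odd $\psi$ supported in $\sigma\ne0$, set $\langle\hat m,\psi\rangle=\langle\hat\mu,H(\theta\psi)\rangle$. Extend $\hat m$ to a tempered distribution by the Hahn--Banach theorem, and take its odd part. We must show that $\hat\mu$ and $\widehat{B(\theta m)}$ agree on every vector test function $\Psi$ supported away from $0$. Let $\psi=\theta\cdot(\Psi\circ q)$ and $\Xi=\Psi-H(\theta\psi)$. What we need is $\langle\hat\mu,\Xi\rangle=0$, and we know that $\theta\cdot\Xi(\sigma\theta^T)=0$ for all $\theta,\sigma$.

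By a partition of unity, assume that one entry of $\xi$, say $\xi_{11}$, is nonzero on the support of $\Xi$. Equation (\ref{E1}) reads $\xi_{ia}\hat\mu_b=\xi_{ib}\hat\mu_a$. On $\{\xi_{11}\ne0\}$ it gives $\hat\mu=\nu\,\xi_1$, where $\xi_1$ is the first row and $\nu=\hat\mu_1/\xi_{11}$. It also gives
$$(\xi_{11}\xi_{ib}-\xi_{i1}\xi_{1b})\,\nu=0\qquad(i,b\ge2).$$
These minors, with the first row and column, are coordinates on $\{\xi_{11}\ne0\}$. They all vanish exactly on the matrices of rank one, where $\xi_1\cdot\Xi$ vanishes too. So $\xi_1\cdot\Xi$ is a combination of the minors with smooth coefficients, and $\langle\hat\mu,\Xi\rangle=\langle\nu,\xi_1\cdot\Xi\rangle=0$.
\end{proof}

\begin{thm}\label{t:anon}
Let $d\ge2$. A map $\mu$ is the mean of an anonymous, unanimous, strategyproof mechanism if and only if
\begin{enumerate}
\item[(i)] $\mu(\bar z)=z$ for all $z$;
\item[(ii)] $(x_i-x_i')\cdot\big(\mu(\x)-\mu(x_i',\x_{-i})\big)\ge0$ for all $\x$, $i$ and $x_i'$; and
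\item[(iii)] $\mu$ is a limit, uniformly on bounded sets, of finite sums of directional votes.
\end{enumerate}
\end{thm}
\begin{proof}
A directional vote has $W_i=\phi'(\theta\cdot x_i)\,\theta\theta^T$ when $i$ has rank $k$ in direction $\theta$, and $W_i=0$ otherwise. It satisfies (\ref{E1}) and (\ref{E2}). So (iii) makes $\mu$ a continuous solution of these equations, symmetric in the reports. Condition (ii) gives $W_i\succeq0$. Sufficiency follows from Lemma~\ref{l:lip} and Theorem~\ref{t:gen}; the variance is symmetric because it is unique.

For necessity, (i) and (ii) follow from Theorem~\ref{t:gen}. To prove (iii), use Lemma~\ref{l:radon} to write $\mu=B(\theta m)+P$, with $P$ a polynomial. We may take $m$ real and, by anonymity, symmetric in $s_1,\ldots,s_n$. By (\ref{rules}),
\begin{equation}\label{transfer}
\big((x_j-x_i)\cdot\nabla_j\big)\partial_{ia}B(\theta_bm)=B\big(\theta_a\theta_b\,(s_j-s_i)\,\partial_i\partial_jm\big).
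\end{equation}
By (\ref{E2}), the left side is a polynomial. Summing over $a=b$ and applying Lemma~\ref{l:radon}(a), we see that $(s_j-s_i)\partial_i\partial_jm$ is a polynomial in $s$. It changes sign when $s_i$ and $s_j$ are exchanged, so it equals $(s_j-s_i)Q_{ij}$ for a polynomial $Q_{ij}$ in $s$.

Where the entries of $s$ are distinct, $Q_{ij}=\partial_i\partial_jm$. So for a multi-index $\alpha$ with at least two nonzero entries $\alpha_i,\alpha_j$, the polynomial $\partial^{\alpha-e_i-e_j}Q_{ij}$ does not depend on the choice of $i$ and $j$. Take its value at $s=0$ as $\partial^\alpha Q(0)$, and take all other Taylor coefficients of $Q$ to be zero. This defines a symmetric polynomial $Q$ in $s$ with $\partial_i\partial_jQ=Q_{ij}$ for $i\ne j$. Replace $m$ by $m-Q$, and add the polynomial $B(\theta Q)$ to $P$. We now have
$$(s_j-s_i)\,\partial_i\partial_jm=0\qquad(j\ne i).$$
Thus (\ref{orth}) holds, and by symmetry $\omega_{i,S}=\omega_{|S|+1}$ for distributions $\omega_1,\ldots,\omega_n$ on $\Sp\times\R$.

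Next we smooth. Replace $\mu$ by the average of $R^T\mu(Rx_1+z,\ldots,Rx_n+z)$ over rigid motions $(R,z)$, using a smooth probability density supported near the identity. These averages are symmetric, satisfy (\ref{E1}) and (\ref{E2}), and converge to $\mu$ uniformly on bounded sets. So it suffices to prove (iii) for them. The averaging keeps $P$ a polynomial. It replaces $m(\theta,s)$ by the average of $m(R\theta,s+(R\theta\cdot z)(1,\ldots,1))$, and $\omega_k(\theta,t)$ by the average of $\omega_k(R\theta,t+R\theta\cdot z)$. Rigid motions act transitively on the pairs $(\theta,t)$, so the new $\omega_k$ are smooth.

Let $\phi_k(\theta,t)=\int_0^t\omega_k(\theta,u)\,du$. By (\ref{orth}), $m-\sum_k\phi_k(\theta,s_{[k]})$ does not depend on $s$. After changing $P$ by a constant,
$$\mu(\x)=\sum_k\int_\Sp\phi_k\big(\theta,(\x\theta)_{[k]}\big)\,\theta\,d\theta+P(\x).$$
The Riemann sums of the integrals are sums of directional votes, and converge uniformly on bounded sets.

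It remains to treat $P$, which is symmetric and satisfies (\ref{E1}) and (\ref{E2}) by subtraction. Its Jacobian in $x_i$ is a polynomial that is unchanged by dilating $x_j$ about $x_i$, so it does not depend on $x_j$. Hence $P=\sum_i\nabla h(x_i)$ for one polynomial $h$. Every polynomial is a linear combination of powers $(\theta\cdot z)^l$, and
$$\sum_i(\theta\cdot x_i)^{l-1}\theta=\sum_k\big((\x\theta)_{[k]}\big)^{l-1}\theta$$
is a sum of directional votes.
\end{proof}

\section{Optimal Approximation Ratios}
For $1\le p\le\infty$ we consider two social costs:
$$sc_p(\x,f)=\big\|\big(\E|x_i-Y|^2\big)_{i\in N}\big\|_p,\qquad sd_p(\x,f)=\E\big\|\big(|x_i-Y|\big)_{i\in N}\big\|_p .$$
The first is the $L_p$ norm of the agents' costs, evaluated ex ante as in~\cite{bt}. The second is the objective of~\cite{fsy}. In both cases the agents' own costs remain quadratic. By Jensen's inequality each objective is minimized by a single point. The approximation ratio of a mechanism is the least $\alpha$ for which its social cost is at most $\alpha$ times the minimum at every profile. A finite ratio forces unanimity.

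\begin{thm}\label{t:opt}
Fix $n$, $d$ and $p$. For $sc_p$, some $f_w$ has the best approximation ratio among all strategyproof mechanisms. For $sd_p$, the infimum of the ratios of strategyproof mechanisms equals the minimum over $w$ of the ratio of the point $\mu_w(\x)$, where $\mu_w$ is the mean of $f_w$.
\end{thm}
\begin{proof}
Let $\mathcal K$ be the convex set of cost functions $C$ of unanimous strategyproof mechanisms. It is closed under uniform convergence on bounded sets. Since $0\preceq W_i\preceq I$ and $\nabla_i\tau=W_ix_i$, it is compact by the Arzel\`a--Ascoli theorem.

Let $F(C)$ be either the ratio for $sc_p$, or the ratio of the point $\mu(\x)$ for $sd_p$. As $\mu$ depends affinely on $C$, the function $F$ is a supremum of continuous convex functions. Its minimizers form a nonempty compact convex set, which is preserved by isometries and by permutations of the agents. Translations commute, so the Markov--Kakutani fixed point theorem gives a shift invariant minimizer. Averaging it over orthogonal maps and permutations gives an invariant anonymous minimizer. By Theorem~\ref{t:main}, it is the cost function of some $f_w$.

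This proves the first claim. With Jensen's inequality, it also gives the lower bound in the second. For the upper bound, fix $e\in\Sp$ and let $V_w$ be the variance of $f_w$. Choose $\mu_w$ with probability $1-\epsilon$, and each of $\mu_w\pm\sqrt{V_w/\epsilon}\,e$ with probability $\epsilon/2$. This mechanism is equivalent to $f_w$, and so is strategyproof. Its social cost exceeds that of $\mu_w$ by at most $n\sqrt{\epsilon V_w}$. By Lemma~\ref{l:bound}, $\sqrt{V_w}$ is at most $2n$ times the optimum. Let $\epsilon\to0$.
\end{proof}

Let $\rho_p(d)$ and $\delta_p(d)$ be the infima of the ratios of strategyproof mechanisms for $sc_p$ and $sd_p$ respectively, in the worst case over $n$. For a finite set $A\subset\R^d$, let $h_A(\theta)=\max_{a\in A}\theta\cdot a$. When $A$ is the set of reports, the mean of $f_1$ is the {\em Steiner point} $\mathrm{st}(A)=d\,\E[h_A(\theta)\,\theta]$, which lies in the convex hull of $A$~\cite{schneider}. Let $\lambda_d$ be the supremum of $\max_{a\in A}|a-\mathrm{st}(A)|$ over finite sets $A$ whose smallest enclosing ball is the unit ball. Durocher and Kirkpatrick~\cite{dk} computed $\lambda_2\approx1.1153$.

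The next lemma supplies the hard profiles for $p=\infty$.

\begin{lemma}\label{l:gap}
Let $A$ have $M\ge2$ points, let $b\in A$, let $J$ be a positive integer, and let $n\ge2M^J$. For every $w$ there is a profile with set of reports $A$ at which each $f_k$, apart from a set of ranks $k$ of total weight at most $1/J$, either coincides with $f_1$ or chooses $b$.
\end{lemma}
\begin{proof}
One of the $J$ disjoint intervals $(K,MK]$, for $K=1,M,\ldots,M^{J-1}$, has weight at most $1/J$. Put $K$ agents at each point of $A\setminus\{b\}$ and the rest at $b$. In every direction $\theta$, the $k$th largest report is $h_A(\theta)$ for $k\le K$, and is $\theta\cdot b$ for $MK<k\le\lceil n/2\rceil$.
\end{proof}

\begin{thm}\label{t:ratios}
For every $d\ge1$:
\begin{enumerate}
\item[(a)] $\rho_\infty(d)=\min\{d+1,4\}$ and $\delta_\infty(d)=\lambda_d$;
\item[(b)] $\rho_p(d)=2$ for $1\le p\le2$, and $2\le\rho_p(d)\le2^{2-2/p}$ for $2<p<\infty$.
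\end{enumerate}
On the line, $\delta_p(1)=1$ if and only if $p\in\{1,2,\infty\}$.
\end{thm}
\begin{proof}
(a) Normalize so that the smallest ball containing the set $A$ of reports is the unit ball. Under a dictatorship every cost is at most $4$. Under $f_1$, an agent at $a\in A$ has cost
\begin{equation}\label{corner}
d\,\E\big(h_A(\theta)-\theta\cdot a\big)^2\le d\,\E(1-\theta\cdot a)^2=d+|a|^2\le d+1 .
\end{equation}
For the lower bound, Theorem~\ref{t:opt} lets us consider only the mechanisms $f_w$. Apply Lemma~\ref{l:gap} to a fine net $A=-A$ of $\Sp$, and consider an agent at $-b$. Her cost is $4$ when $b$ is chosen. Under $f_1$ it tends to $d+1$ as the net is refined, since $h_A\to1$ in (\ref{corner}). Letting $J\to\infty$ gives $\rho_\infty(d)\ge\min\{d+1,4\}$.

Theorem~\ref{t:opt} with $f_1$ gives $\delta_\infty(d)\le\lambda_d$. Conversely, take any normalized $A$, and let $a\in A$ be farthest from $\mathrm{st}(A)$. Let $u$ be the unit vector from $a$ towards $\mathrm{st}(A)$, and let $b\in A$ maximize $u\cdot b$, so that $u\cdot b\ge u\cdot\mathrm{st}(A)$. The mean of every $f_k$ has norm at most $d$. At the profile of Lemma~\ref{l:gap} we therefore have
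$$u\cdot(\mu_w-a)\ge(1-1/J)\,|\mathrm{st}(A)-a|-(d+1)/J .$$
Let $J\to\infty$ and take the supremum over $A$.

(b) For $n=2$ the only $f_w$ is $f_1$. It gives each agent cost $|x_1-x_2|^2/2$, twice her cost at the midpoint. So $\rho_p(d)\ge2$.

For the upper bounds we use the uniform random dictatorship and, as in~\cite{clw}, bound the norm of a pairwise difference operator. Let $T$ map $(x_i)_{i\in N}$ to the list whose $i$th entry is the vector $n^{-1/2}(x_i-x_j)_{j\in N}$, so that agent $i$ has cost $|(T\x)_i|^2$. Let $\|T\|_r$ be the operator norm when a list is measured by the $L_r$ norm of the Euclidean lengths of its entries. Putting the optimum at the origin shows that the ratio is at most $\|T\|_{2p}^2$.

Let $X$ be a uniformly chosen report, and put $\Lambda=|X|^2$, $\ell=\E\Lambda$ and $Z=X\cdot\E X$. The agent at $X$ has cost $\Lambda+\ell-2Z$. As $\E Z\ge0$, the average cost is at most $2\ell$, so $\|T\|_2^2\le2$. Since $\E Z^2\le\ell\,\E Z$ by the Cauchy--Schwarz inequality,
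\begin{align*}
\E(\Lambda+\ell-2Z)^2&=4\E\Lambda^2-3\operatorname{Var}\Lambda-4\operatorname{Cov}(\Lambda,Z)+4\E Z^2-8\ell\,\E Z\\
&\le4\E\Lambda^2-2\operatorname{Var}\Lambda-\operatorname{Var}(\Lambda+2Z)\ \le\ 4\E\Lambda^2 .
\end{align*}
So $\|T\|_4^2\le2$, and clearly $\|T\|_\infty^2\le4$. These bounds hold in every dimension, and hence for complex vectors. By the vector-valued Riesz--Thorin theorem~\cite{bl}, $\log\|T\|_r$ is convex in $1/r$. This gives both upper bounds.

Finally, let $d=1$. The median, the average and the midpoint of the extreme reports are all of the form $\mu_w$, where for even $n$ we average the two medians. So $\delta_p(1)=1$ for $p=1,2,\infty$. Conversely, suppose $1<p<\infty$ and $\delta_p(1)=1$. By Theorem~\ref{t:opt}, for $n=3$ some $\mu_w$ is always optimal. At the profile $(-1,t,1)$, with $0<t<1$, it equals $w_2t$. Optimality requires
$$(1+w_2t)^{p-1}-(1-w_2t)^{p-1}=\big((1-w_2)t\big)^{p-1}.$$
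This rules out $w_2\in\{0,1\}$, and letting $t\to0$ then forces $p=2$.
\end{proof}

For comparison, no deterministic strategyproof mechanism beats $2^{2-1/p}$ for $sc_p$, by the two-agent argument of~\cite{fsy,pt}. If it chooses $y\ne x_1$ at $(x_1,x_2)$, it must also choose $y$ at $(x_1,y)$. So at some pair of distinct reports it chooses one of the two, which gives this ratio. Thus, in the worst case over $n$, randomization strictly improves the ratio for $sc_p$ in every dimension when $1<p<\infty$. For $p=\infty$ it does so on the line and in the plane, and in no higher dimension.

\section{Discussion}
Our proofs use quadratic costs in an essential way: every agent sees a lottery through its mean and one common penalty. The characterization question of~\cite{fsy} for costs equal to distances is not settled here. Our results do apply to part of that model. A lottery over unanimous deterministic strategyproof mechanisms is strategyproof for every increasing cost function, so Theorems~\ref{t:gen}--\ref{t:anon} constrain its mean and variance.

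Several questions remain for quadratic costs. For $2<p<\infty$, Theorem~\ref{t:opt} reduces the search for the best $n$-agent mechanism to a convex problem in $\lceil n/2\rceil$ variables, but we have not found $\rho_p(d)$ in closed form. For mechanisms in dimension $d\ge2$ that are neither anonymous nor invariant, we have only the differential description of Theorem~\ref{t:gen}. Finally, the mechanisms we use to approach $\delta_p(d)$ send the facility far away with small probability. It would be useful to know which means are possible in higher dimensions when the facility must stay in the convex hull of the reports; Theorem~\ref{t:line} answers this on the line.

\end{document}
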